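\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\tPi}{\tilde{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{A short proof of the random compression estimate\\ for far-field kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error estimate behind the hierarchical random compression method of Chen and Cai. The estimate says that $c$ sampled columns of a far-field kernel matrix reproduce its Gram matrix with relative error $O(\eta/\sqrt c)$, where $\eta$ is the diameter-distance ratio of the target and source sets. We bound the sampling variance by the distance between two columns, and that distance by the mean value inequality. The original calculation treats the optimal sampling probabilities. Ours also covers uniform sampling, which is what the method uses. The constant is explicit and independent of the matrix size $M\times N$. Examples show that the rate is sharp for uniform sampling, and that a factor $\sqrt{M/N}$ in the original constant has to be removed.
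\end{abstract}

\section{Introduction}

Integral equation solvers, particle simulations and kernel methods in statistics spend much of their time on sums
\begin{equation}
\sum_{j=1}^{N}\Ker(x_i,y_j)\,w_j,\qquad i=1,\dots,M,
\end{equation}
in which a kernel $\Ker$ couples targets $x_i$ to sources $y_j$. Direct evaluation takes $O(MN)$ operations. The fast multipole method \cite{GR} and hierarchical matrices \cite{H} lower this cost by replacing each block that couples two distant clusters with a matrix of low rank.

One way to find the low-rank matrix is to sample columns. Frieze, Kannan and Vempala \cite{FKV} and Drineas, Kannan and Mahoney \cite{DKM1,DKM2} analyzed this for a general matrix $\A$. In \cite{DKM2} the compression error is reduced to the Gram error $\A\A^*-\C\C^*$, where $\C$ holds the rescaled samples. Holodnak and Ipsen \cite[Theorem 3.1]{HI} observed that, with the optimal probabilities, the Gram error vanishes for matrices of rank one. For kernel matrices, March and Biros \cite{MB} studied uniform sampling of far-field blocks, and Cai, Chow and Xi \cite{CCX} used Lipschitz bounds to analyze geometrically selected samples.

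The main theorem of Chen and Cai \cite[Theorem 3]{CC} shows that separating the clusters gains a factor $\eta$ in the Gram error. Their proof quotes two projection inequalities from \cite{DKM2} and the variance formula for the optimal probabilities from \cite{DKM1}. It expands the variance into Gram determinants of all pairs of rows, rescales each pair by the densities, replaces the difference of the two rows by its linearization, and estimates the determinants. The remainder of the linearization is not bounded. We know of no other proof. (All references to \cite{CC} are to the arXiv version. We have not examined the later journal version.)

In this paper, we keep their idea of gaining $\eta$ from one derivative of the kernel, but we compare columns instead of rows. The column is the object drawn at random, so the variance is bounded in one line by the difference between two draws. The determinants, the rescaling and the linearization all disappear. Moreover the line is written for uniform sampling, and the optimal probabilities can only do better. The projection inequalities are also proved, by known short arguments \cite{RW,DI}. The only matrix theorem we quote is the optimality of the truncated singular value decomposition (SVD).

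Section 2 fixes the setting and Section 3 contains the proof. Section 4 tests the constant and the rate on three examples, and Section 5 concludes.

\section{Column sampling for well-separated sources and targets}

Matrices may be real or complex. We write $A^{(j)}$ for the $j$-th column of $\A$, $|\cdot|$ for the Euclidean length, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms.

Let $T=\{x_1,\dots,x_M\}$ and $S=\{y_1,\dots,y_N\}$ be disjoint sets in $\mathbb R^d$, in each of which points may be repeated. Assume that both have diameter at most $a$, that their Chebyshev centers are at distance $\delta$, and that
\[
0<a\le\eta\delta,\qquad 0<\eta<1 .
\]
The Chebyshev center of a set lies in its convex hull, and the hull has the same diameter as the set. Hence, by the triangle inequality,
\begin{equation}\label{geom}
|x-y|\ge\delta-2a\quad(x\in T,\ y\in\conv S),\qquad\qquad \max_{i,j}|x_i-y_j|\ge\delta .
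\end{equation}

\subsection{Kernel functions and kernel matrices}

As in \cite{CC}, the kernel is generalized asymptotically smooth with parameters $k,\tau\ge0$. This means that, for $r=|x-y|>0$,
\[
|\partial_x^\alpha\partial_y^\beta\Ker(x,y)|\le\gamma_{|\alpha|,|\beta|}\,(1+kr)^{|\alpha|+|\beta|}\,r^{-|\alpha|-|\beta|-\tau}.
\]
We use only two consequences. With $\gamma=\max\{\gamma_{0,0},\sqrt d\,\gamma_{0,1}\}$,
\begin{equation}\label{smooth}
|\Ker(x,y)|\le\gamma r^{-\tau},\qquad |\nabla_y\Ker(x,y)|\le\gamma(1+kr)\,r^{-1-\tau}.
\end{equation}
Both right-hand sides are nonincreasing in $r$.

The kernel matrix has entries $A_{ij}=q_i\Ker(x_i,y_j)$, where $Q=(q_1,\dots,q_M)\ne0$ is any vector of target densities. Let $\kappa>0$ be a lower bound for all $|\Ker(x_i,y_j)|$, so that
\begin{equation}\label{lower}
\sqrt N\,\kappa\,|Q|\le\|\A\|_F .
\end{equation}
The lower bound used in \cite{CC} is $\kappa=|\Ker(\delta+a)|$, the modulus of the kernel at distance $\delta+a$.

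\subsection{Random compression}

Draw indices $j_1,\dots,j_c$ independently with probabilities $p_1,\dots,p_N$, and let $\C$ be the $M\times c$ matrix with columns $A^{(j_t)}/\sqrt{c\,p_{j_t}}$. We consider
\[
p_j=\frac1N\quad\text{(uniform sampling)},\qquad\qquad p_j=\frac{|A^{(j)}|^2}{\|\A\|_F^2}\quad\text{(optimal sampling)}.
\]
For $1\le K\le M$, let $\tPi$ be the orthogonal projector onto $K$ leading left singular vectors of $\C$. The compressed matrix is $\tPi\A$. Let $\Pi_0$ be the corresponding projector for $\A$, and put $\A_K=\Pi_0\A$. The Eckart--Young--Mirsky theorem \cite{Mi} states that $\tPi\C$ and $\A_K$ are best approximations of rank at most $K$ to $\C$ and $\A$, in both norms.

\section{Analysis of the compression error}

We begin with the reduction to the Gram error, which is due to \cite[Theorems 2 and 3]{DKM2} with $2\sqrt K$ in place of $\sqrt{2K}$. The Frobenius argument below and its constant are those of Rei\ss{} and Wahl \cite[Proposition 2.2]{RW}. The spectral bound on $h$ appears in Drineas and Ipsen \cite[Theorem 2.5]{DI}.

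\begin{theorem}\label{thm:proj}
For any two matrices $\A$ and $\C$ with $M$ rows,
\begin{align}
\|\A-\tPi\A\|_F^2&\le\|\A-\A_K\|_F^2+\sqrt{2K}\,\|\A\A^*-\C\C^*\|_F,\label{bd1}\\
\|\A-\tPi\A\|_2^2&\le\|\A-\A_K\|_2^2+2\,\|\A\A^*-\C\C^*\|_2.\label{bd2}
\end{align}
\end{theorem}

\begin{proof}
Put $\Delta=\A\A^*-\C\C^*$. In either norm, let $h(P)=\|(I-P)\A\|^2-\|(I-P)\C\|^2$ for an orthogonal projector $P$. Since $\|(I-\tPi)\C\|\le\|(I-\Pi_0)\C\|$,
\[
\|\A-\tPi\A\|^2-\|\A-\A_K\|^2\le h(\tPi)-h(\Pi_0).
\]
In the Frobenius norm the right side is $\tr((\Pi_0-\tPi)\Delta)$, and $\|\Pi_0-\tPi\|_F^2=2K-2\|\Pi_0\tPi\|_F^2\le2K$. The Cauchy--Schwarz inequality gives \eqref{bd1}. In the spectral norm, the identity $\|Y\|_2^2=\|YY^*\|_2$ and the triangle inequality give $|h(P)|\le\|(I-P)\Delta(I-P)\|_2\le\|\Delta\|_2$, and \eqref{bd2} follows.
\end{proof}

\subsection{Uniform sampling of nearby columns}

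Let $\X=A^{(j)}A^{(j)*}/p_j$, where $j$ is drawn with probability $p_j$, and let $\X'$ be an independent copy. Then $\E\X=\A\A^*$, and $\C\C^*$ is the average of $c$ independent copies of $\X$. Variances of independent terms add, so
\[
V:=c\,\E\|\A\A^*-\C\C^*\|_F^2
\]
is the variance $\E\|\X-\E\X\|_F^2$. Its two usual expressions are
\begin{equation}\label{var}
V=\sum_{j:\,p_j>0}\frac{|A^{(j)}|^4}{p_j}-\|\A\A^*\|_F^2=\frac12\,\E\|\X-\X'\|_F^2 .
\end{equation}
The first is the one used in \cite[Lemma 4]{DKM1} and \cite{CC}. The second shows the cancellation directly.

\begin{theorem}\label{thm:diam}
If any two columns of $\A\neq0$ are at distance at most $D$, then $V\le2ND^2\|\A\|_F^2$ for both uniform and optimal sampling.
\end{theorem}

\begin{proof}
For uniform sampling, $\X=Nuu^*$ and $\X'=Nvv^*$, where $u,v$ are random columns with $\E|u|^2=\E|v|^2=\|\A\|_F^2/N$. Since $uu^*-vv^*=u(u-v)^*+(u-v)v^*$,
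\[
V=\frac{N^2}{2}\,\E\|uu^*-vv^*\|_F^2\le\frac{N^2D^2}{2}\,\E(|u|+|v|)^2\le2ND^2\|\A\|_F^2 .
\]
Optimal sampling changes the sum in \eqref{var} from $N\sum_j|A^{(j)}|^4$ to $(\sum_j|A^{(j)}|^2)^2$, which is no larger.
\end{proof}

\subsection{Dependence of the error on the separation}

We now prove the theorem of Chen and Cai. Put
\[
\rho=\frac\delta2\quad\text{for optimal sampling},\qquad
\rho=\min\Bigl\{\frac\delta2,\ \min_{i,j}|x_i-y_j|\Bigr\}\quad\text{for uniform sampling}.
\]
By \eqref{geom}, $\rho=\delta/2$ in both cases when $\eta\le1/4$.

\begin{theorem}\label{thm:main}
Let $\A$ be a kernel matrix as in Section 2, with $0<\eta<1$, and let $\C$ be obtained by uniform or optimal sampling. Then \eqref{bd1} and \eqref{bd2} hold for every sample, and
\begin{equation}\label{bd3}
\E\|\A\A^*-\C\C^*\|_F\le C_0\,\frac{\eta}{\sqrt c}\,\|\A\|_F^2\le C_0\,\frac1{\sqrt c}\,\frac{2\eta}{2-\eta}\,\|\A\|_F^2,
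\qquad C_0=\gamma\,\rho^{-\tau}\,\frac{4+2k\delta}{\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Put $B=\gamma\rho^{-\tau}/\kappa$. By Theorem \ref{thm:proj} and Jensen's inequality, it suffices to show that $\sqrt V\le(4+2k\delta)B\eta\,\|\A\|_F^2$.

Suppose $\eta\le1/4$. By \eqref{geom}, the segment between two sources $y_j,y_l$ stays at distance at least $\rho=\delta/2$ from every target. The mean value inequality and \eqref{smooth} give
\[
|\Ker(x_i,y_j)-\Ker(x_i,y_l)|\le a\,\gamma(1+k\rho)\rho^{-1-\tau}\le(2+k\delta)B\eta\,\kappa .
\]
So Theorem \ref{thm:diam} applies with $D=(2+k\delta)B\eta\,\kappa|Q|$, and \eqref{lower} yields $\sqrt V\le\sqrt2\,(2+k\delta)B\eta\,\|\A\|_F^2$.

For $\eta>1/4$ no cancellation is needed. We have $|A^{(j)}|^2/p_j\le B^2\|\A\|_F^2$ for every $j$. For uniform sampling this follows from $|A^{(j)}|\le\gamma\rho^{-\tau}|Q|$ and \eqref{lower}. For optimal sampling it says $B\ge1$, which holds because $\kappa\le\gamma\delta^{-\tau}$ by \eqref{geom} and \eqref{smooth}. Hence \eqref{var} gives $\sqrt V\le B\|\A\|_F^2\le4B\eta\,\|\A\|_F^2$.
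\end{proof}

The statement of \cite[Theorem 3]{CC} consists of \eqref{bd1} with $2\sqrt K$, of \eqref{bd2}, and of the outer inequality in \eqref{bd3} with a constant $C(\delta,a,\tau,k,M,N)$. The calculation there, for optimal sampling, ends with the value
\begin{equation}\label{old}
\Bigl(\frac\delta2\Bigr)^{-\tau}\,\frac{1+2k\delta}{\kappa}\,\sqrt{\frac MN}.
\end{equation}
For the same sampling, $C_0$ is at most \eqref{old} with $\sqrt{M/N}$ replaced by $4\gamma$. We have not optimized the number $4$, but the other two changes are forced. A factor such as $\gamma$, which \cite{CC} suppresses, must be present because multiplying $\Ker$ by a constant changes $\kappa$ and leaves the relative error unchanged. The factor $\sqrt{M/N}$ arises in \cite[Eq.~(35)]{CC}, where a sum over the $N$ sources is counted as having $M$ terms. Section \ref{ex:size} shows that the bound is false with this factor.

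\medskip
\noindent\textbf{Remarks.} (1) The first case of the proof uses only the gradient bound, and works with any $g>0$ that bounds the distance from $T$ to $\conv S$ from below. For both samplings it gives
\[
\E\|\A\A^*-\C\C^*\|_F\le\sqrt{\frac2c}\;\frac ag\;\frac{\gamma(1+kg)g^{-\tau}}{\kappa}\,\|\A\|_F^2 .
\]
This covers $\log|x-y|$, which satisfies only the second bound in \eqref{smooth}. If the sets lie in balls of diameter $a$ about their centers, one can take $g=\delta-a$ for every $\eta<1$.

(2) The lower bound $\kappa$ is needed only to obtain a useful constant. For any matrix, \eqref{var} gives $V\le N\|\A\|_F^4$, so \eqref{bd3} holds with $\sqrt N\,\delta/a$ in place of $C_0$ even if the kernel has zeros.

\section{Examples}

The following examples are not needed for the proof. In all of them $d=1$, $\Ker(x,y)=1/|x-y|$ and $q_i=1$, so that $k=0$ and $\tau=\gamma=1$. By the relative error we mean $\E\|\A\A^*-\C\C^*\|_F/\|\A\|_F^2$.

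\subsection{Dependence on the matrix size}\label{ex:size}

Fix $c$ and $a<\delta$. Take $c+1$ distinct targets in $[0,a]$, including both endpoints, and take their translates by $\delta$ as sources. Then $\A$ is a Cauchy matrix, so its smallest singular value $\sigma_{c+1}$ is positive. Since $\C\C^*$ has rank at most $c$, the relative error is at least $\sigma_{c+1}^2/\|\A\|_F^2$, whatever the probabilities.

Now repeat every source $n$ times. This multiplies $\A\A^*$ by $n$ and leaves the lower bound unchanged, while \eqref{old} decays like $n^{-1/2}$. Thus no fixed multiple of \eqref{old} is a valid constant. By continuity, the same is true with distinct sources.

\subsection{Dependence on the separation and the sample size}

Take one target at $0$ and two sources at $\delta\pm a/2$, with $\eta=a/\delta$. Let $u>v$ be the two entries of $\A$. For uniform sampling, $\A\A^*-\C\C^*=(u^2-v^2)Z/c$, where $Z$ is a sum of $c$ independent random signs. From $\E Z^2=c$, $\E Z^4\le3c^2$ and H\"older's inequality we get $\E|Z|\ge\sqrt{c/3}$. The relative error is therefore at least
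\[
\frac{u^2-v^2}{u^2+v^2}\,\frac1{\sqrt{3c}}=\frac{\eta}{1+\eta^2/4}\,\frac1{\sqrt{3c}}\ge0.46\,\frac{\eta}{\sqrt c}.
\]
With $\kappa=v$ we have $C_0\le12$. So the rate $\eta/\sqrt c$ is sharp for uniform sampling.

\subsection{Nearly touching sets}

For uniform sampling, $\rho$ cannot always be replaced by $\delta/2$. Take targets at $-1$ and $0$, one source at $g>0$, and $2c-1$ sources at $1+g$. Then $a=1$ and $\delta=1+g$, and we take $\eta=1/(1+g)$ and $\kappa=1/(2+g)$. The first column is missed with probability $(1-\frac1{2c})^c\ge\frac12$. As $g\to0$, its entry $1/g$ is the only unbounded entry of $\A$, so the lower limit of the relative error is at least $1/2$. With $\rho=\delta/2$, the bound $C_0\eta/\sqrt c$ would tend to $16/\sqrt c$, which is smaller for large $c$.

\section{Conclusion and discussion}

The estimate of Chen and Cai follows from two facts: the columns of a far-field matrix are close to one another, and a random variable whose values are close has small variance. This argument treats uniform sampling directly. In \cite{CC}, uniform sampling is instead shown to be nearly optimal with a parameter $\beta$, which adds $(\beta^{-1}-1)\|\A\|_F^4$ to the variance bound. For the kernel $1/|x-y|$ the factor $\beta^{-1}-1$ is of order $\eta$, so that route gives a relative error $O(\sqrt{\eta/c})$, compared with $O(\eta/\sqrt c)$ here.

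Like the original theorem, Theorem \ref{thm:main} concerns the projector $\tPi$ obtained from an exact SVD of $\C$. The practical algorithm of \cite{CC} also samples rows and approximates a matrix product, and those further errors are not analyzed here. The constant also retains its growth with $k\delta$, so the estimate is weak for high-frequency kernels.

\end{document}
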